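# Jensen-Bregman Metrics and Embedding Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The square root of a Jensen-Bregman (JB) divergence can be a metric without being a Hilbert space metric. One may therefore hope that a well chosen convex function represents data far more accurately than any kernel. We rule this out for several standard kinds of data, assuming only that the triangle inequality holds on the whole convex domain. Whatever the function and the dimension, the $n$-vertex Laakso graph needs distortion $\Omega(\sqrt{\log n})$ and the $n$-vertex complete binary tree needs $\Omega(\sqrt{\log\log n})$. Both orders are tight. For grids in a fixed finite dimensional normed space, the best JB distortion converges to exactly the Euclidean distortion of the norm. The proofs rest on a multiscale midpoint inequality. We also construct JB metrics showing that the four-point inequalities behind the usual Euclidean proofs fail with every constant.

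## 1 Introduction

Convex functions are a rich source of distances for data analysis. Acharyya, Banerjee and Boley [1] proved that the JB divergence of a convex function $\phi$ is a squared metric whenever $\phi(x+y)$ is conditionally positive definite (CPD). They proposed such metrics as a family in which to look for one that suits an application. All their metrics embed isometrically in Hilbert space, and so inherit its limitations. For instance, they cannot represent all trees [3] or all planar graphs [15] with bounded distortion.

The natural way to improve on [1] is to keep the triangle inequality and drop the CPD condition. Lemma 2 of [1] states that the two are equivalent, but the triangle inequality is in fact weaker. For smooth univariate functions it amounts to log-convexity of $\phi''$ [6]. The LogDet divergence [17] and the quantum Jensen-Shannon divergence [18, 19] give JB metrics that are not Hilbertian. To our knowledge, no distortion lower bound valid for all JB metrics has been published.

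In this paper, we determine how much the larger class can gain on several families of data. For planar graphs, trees, doubling spaces and subsets of $\ell_1$, the worst-case distortion improves by at most a constant factor (Corollary 1). For large grids in a fixed normed space, not even the constant improves (Theorem 5). The convex function may depend on the data, need not be smooth, and may have any number of variables.

The usual Euclidean lower bounds [13, 14, 15] use four-point inequalities, which say that a nearly straight path of two steps cannot branch. We show that JB metrics obey no such inequalities with a uniform constant (Theorem 6). What does hold is an average over positions and scales: the middle point of a stretch of a path is close to the arithmetic mean of its ends (Theorem 2). This estimate is our main technical contribution. Its form follows Dorronsoro's theorem [7] and quantitative differentiation in uniformly convex spaces [12]. It implies that JB metrics are Markov 2-convex in the sense of Lee, Naor and Peres [11], with a universal constant. From that point on, our treatment of graphs follows [11, 14].

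Section 2 fixes notation and recalls the Euclidean results. Section 3 proves the midpoint inequality, and Section 4 derives the lower bounds. Section 5 constructs the counterexamples to the four-point inequalities, and Section 6 concludes.

## 2 Background

**2.1 JB Metrics.** Let $\Theta$ be a convex subset of a real vector space and let $\phi:\Theta\to\mathbb R$ be convex. Write $x\circ y=(x+y)/2$. The JB divergence of $\phi$ is
$$\Delta(x,y)=\tfrac12\phi(x)+\tfrac12\phi(y)-\phi(x\circ y).$$
We call $\phi$ *admissible*, and $\sqrt\Delta$ a *JB metric*, if $\sqrt\Delta$ satisfies the triangle inequality on all of $\Theta$. Equivalently, for all $x,y,z\in\Theta$ and $\lambda>0$,
$$\Delta(x,z)\le(1+\lambda)\Delta(x,y)+(1+1/\lambda)\Delta(y,z).\tag{2.1}$$
In particular, for admissible $\phi$,
$$\sigma(x,y,z):=\Delta(x,y)+\Delta(y,z)-\tfrac12\Delta(x,z)\ge0 .$$
Expanding both sides in terms of $\phi$ verifies the identity
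$$\Delta(x\circ y,z)=\tfrac12\Delta(x,z)+\tfrac12\Delta(y,z)-\tfrac12\Delta(x,y)+\Delta(x\circ z,y\circ z).\tag{2.2}$$

**2.2 Distortion.** For a finite metric space $(M,\rho)$, let $c_{JB}(M)$ be the infimum of those $D$ for which some admissible $\phi$ and some $f:M\to\Theta$ satisfy
$$\rho(u,v)\le\sqrt{\Delta(f(u),f(v))}\le D\rho(u,v)\qquad(u,v\in M).$$
Restricting to $\phi(x)=4\|x\|_2^2$ gives the Euclidean distortion $c_2(M)$. Hence $c_{JB}\le c_2$.

It matters that (2.1) holds away from the data as well. On the simplex, the convex function $-2\sum_{i<j}\rho(i,j)^2\sqrt{p_ip_j}$ reproduces any finite metric exactly at the vertices.

We use the following known upper bounds.

**Theorem 1 ([5, 8, 13, 16])** *An $n$-point metric space has $c_2=O(\sqrt{\log n})$ if it is a planar graph metric, a subset of $\ell_1$, or has bounded doubling constant. It has $c_2=O(\sqrt{\log\log n})$ if it is a tree metric.*

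## 3 A Multiscale Midpoint Inequality

Throughout this section $\phi$ is admissible. For $p,q\in\Theta$, put $p_u=(1-u)p+uq$ and
$$\begin{aligned}
h(p,q)&=\Delta(p_0,p_{1/2})-\tfrac14\Delta(p,q),\\
k(p,q)&=\Delta(p_{1/4},p_{1/2})-\tfrac1{16}\Delta(p,q),\\
w(p,q)&=\Delta(p_0,p_{3/4})-\tfrac9{16}\Delta(p,q).
\end{aligned}$$
All three vanish when $\phi$ is quadratic. For a function $F$ of two points, let $F^s(p,q)=\frac12(F(p,q)+F(q,p))$. We first compare these quantities on a single segment.

**Lemma 1** *We have $w^s=k^s$ and $0\le h^s\le-12k^s\le\frac34\Delta$.*

*Proof.* Let $G_i=\frac12(\phi(p_{i/8})+\phi(p_{1-i/8}))$, so that $G_{8-i}=G_i$. From the definitions,
$$h^s=\tfrac14G_0-G_2+\tfrac34G_4,\qquad k^s=w^s=-\tfrac1{16}G_0+\tfrac12G_2-G_3+\tfrac9{16}G_4 .$$
The fourth difference of $\phi$ at five equally spaced points from $x$ to $z$ equals $2\sigma(x,x\circ z,z)$. Hence all fourth differences of $G$ are nonnegative. The one with step two is $8h^s$, so $h^s\ge0$. Those with step one, centered at 2 and at 3, give
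$$-2(12k^s+h^s)=(G_0-4G_1+6G_2-4G_3+G_4)+4(G_1-4G_2+7G_3-4G_4)\ge0 .$$
Finally, $k\ge-\Delta/16$ because divergences are nonnegative. ∎

The next lemma links the three sides of a triangle. Its weights are chosen so that every step of the proof is an equality for the points $0,6,7$ of the Euclidean line.

**Lemma 2** *For $a,x,y\in\Theta$, let $\delta=\frac16\Delta(a,x)+\Delta(x,y)-\frac17\Delta(a,y)$. Then*
$$\tfrac17k(a,y)-\tfrac29k(a,x)+\tfrac1{12}\big[h(a,y)-h(a,x)\big]\le\tfrac{13}{12}h(x,y)+\tfrac12h(y,x)+9w(x,y)+\tfrac{23}4\delta .$$

*Proof.* Put $m=x\circ y$ and $b=m\circ y$. Let a prime denote the midpoint with $a$, so that $x'=a\circ x$, $x''=a\circ x'$, and $m'=x'\circ y'$. Set $U=\Delta(x',y')$ and $V=\Delta(m',y')$. Three instances of (2.2) are
$$\Delta(a,m)=\tfrac12\Delta(a,x)+\tfrac12\Delta(a,y)-\tfrac12\Delta(x,y)+U,\tag{3.3}$$
$$\Delta(a,b)=\tfrac12\Delta(a,m)+\tfrac12\Delta(a,y)-\tfrac12\Delta(m,y)+V,\tag{3.4}$$
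$$\Delta(x'',y')=\tfrac12\Delta(a,y')+\tfrac12U-\tfrac12\Delta(a,x')+\Delta(y'',m').\tag{3.5}$$

By (2.1), $\Delta(a,m)\le\frac{13}{12}\Delta(a,x)+13\Delta(x,m)$. With (3.3), this gives
$$U\le\tfrac14\Delta(x,y)+13h(x,y)+\tfrac72\delta.\tag{3.6}$$
Likewise $\Delta(a,b)\le\frac98\Delta(a,x)+9\Delta(x,b)$. With (3.3) and (3.4), this gives
$$V+\tfrac12U\le\tfrac3{16}\Delta(x,y)+\tfrac12h(y,x)+9w(x,y)+\tfrac{21}4\delta.\tag{3.7}$$

Two further instances of (2.1) are
$$\Delta(x'',y')\le\tfrac43\Delta(x'',x')+4U,\qquad\Delta(y'',y')\le\tfrac76\Delta(y'',m')+7V .$$
Combining them through (3.5), we obtain
$$\begin{aligned}
V+\tfrac7{12}U&\ge\tfrac17\Delta(y'',y')-\tfrac29\Delta(x'',x')+\tfrac1{12}\big[\Delta(a,y')-\Delta(a,x')\big]\\
&=\tfrac17k(a,y)-\tfrac29k(a,x)+\tfrac1{12}\big[h(a,y)-h(a,x)\big]+\tfrac5{24}\big[\Delta(x,y)-\delta\big].
\end{aligned}$$
Bound the left side by (3.7) plus $\frac1{12}$ times (3.6). The terms $\frac5{24}\Delta(x,y)$ cancel, and the lemma follows. ∎

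A *step path* is a map $\gamma:\mathbb R\to\Theta$ that is constant on each of finitely many intervals partitioning $\mathbb R$. For $F\in\{\Delta,h,k,w\}$, define
$$F[\ell]=\frac1{\ell^2}\int_{\mathbb R}F^s(\gamma(t),\gamma(t+\ell))\,dt,\qquad\mathcal E(\gamma)=\sup_{1\le\ell\le7}\Delta[\ell].$$
Lemma 1 says that $-k^s\ge h^s/12$. Averaged over positions and scales, Lemma 2 will say that $-k^s\le h^s/20$, up to a boundary term. Together they force $h^s$ to be small at most scales.

**Theorem 2** *For every admissible $\phi$ and every step path $\gamma$,*
$$\int_1^\infty\!\!\int_{\mathbb R}\Delta\big(\gamma(t),\,\gamma(t-\ell)\circ\gamma(t+\ell)\big)\,dt\,\frac{d\ell}{\ell^3}\le300\,\mathcal E(\gamma).$$

*Proof.* Each $F$ vanishes on the diagonal, so $F[\ell]=O(1/\ell)$ for fixed $\gamma$. Thus the integrals
$$I(F)=\int_1^\infty F[\ell]\frac{d\ell}\ell,\qquad I_\lambda(F)=\int_1^\lambda F[\ell]\frac{d\ell}\ell$$
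converge absolutely, and $\int_1^\infty F[\lambda\ell]\,d\ell/\ell=I(F)-I_\lambda(F)$.

Apply Lemma 2 to $(\gamma(t),\gamma(t\pm6\ell),\gamma(t\pm7\ell))$. Average over the two signs, integrate in $t$, and divide by $\ell^2$. Since $w[\ell]=k[\ell]$, we get
$$7k[7\ell]-8k[6\ell]-9k[\ell]+\tfrac{49}{12}h[7\ell]-3h[6\ell]-\tfrac{19}{12}h[\ell]\le\tfrac{23}4\big(6\Delta[6\ell]+\Delta[\ell]-7\Delta[7\ell]\big).$$
On integrating against $d\ell/\ell$, the terms $I(\Delta)$ cancel:
$$\begin{aligned}
-10I(k)-\tfrac12I(h)\le{}&\tfrac{23}4\big(7I_7(\Delta)-6I_6(\Delta)\big)\\
&+7I_7(k)-8I_6(k)+\tfrac{49}{12}I_7(h)-3I_6(h).
\end{aligned}\tag{3.8}$$

By Lemma 1, the left side of (3.8) is at least $\frac13I(h)$. On the right,
$$7I_7(\Delta)-6I_6(\Delta)\le(\ln6+7\ln\tfrac76)\,\mathcal E\le3\mathcal E .$$
By Lemma 1 again, the last four terms sum to at most $(\frac12+\frac{49}{16})I_7(\Delta)\le\frac{57}8\mathcal E$. Hence $I(h)\le74\mathcal E$.

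It remains to pass from $h$ to midpoints. By (2.1),
$$\Delta(x\circ y,z\circ y)\le2\Delta(y,x\circ y)+2\Delta(y,z\circ y).$$
Substituting this into (2.2) for $\Delta(x\circ z,y)$ gives
$$\Delta(y,x\circ z)\le\sigma(x,y,z)+2h(y,x)+2h(y,z).$$
The integral in the theorem is therefore at most
$$\int_1^\infty\big(2\Delta[\ell]-2\Delta[2\ell]+4h[\ell]\big)\frac{d\ell}\ell=2I_2(\Delta)+4I(h)\le300\,\mathcal E .\qquad∎$$

## 4 Lower Bounds on Distortion

**4.1 Markov Convexity.** To control two paths that separate after a common point $y$, we use two earlier common points $a$ and $x$.

**Lemma 3** *If $\phi$ is admissible, then for all $a,x,y,z,\tilde z\in\Theta$,*
$$\Delta(z,\tilde z)\le2\sigma(a,x,z)+2\sigma(a,x,\tilde z)+8\Delta(y,x\circ z)+8\Delta(y,x\circ\tilde z).$$

*Proof.* Start from $\Delta(a,z\circ\tilde z)\le2\Delta(a,x)+2\Delta(x,z\circ\tilde z)$. Expand the two terms containing $z\circ\tilde z$ by (2.2), and discard $\Delta(a\circ z,a\circ\tilde z)\ge0$ on the left. This leaves
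$$\tfrac12\Delta(z,\tilde z)\le\sigma(a,x,z)+\sigma(a,x,\tilde z)+2\Delta(x\circ z,x\circ\tilde z).$$
Now apply (2.1) with $\lambda=1$ to the last term, passing through $y$. ∎

**Theorem 3** *Let $\phi$ be admissible, and let $X=(X_t)_{t\in\mathbb Z}$ be a random sequence in a countable subset of $\Theta$. For integers $j\ge0$ and $t$, let $X^{j,t}$ have the same law as $X$ and agree with $X$ at all times up to $t-2^j$. Then*
$$\sum_{j\ge0}\sum_{t}4^{-j}\,\mathbb E\,\Delta(X_t,X^{j,t}_t)\le26000\sum_t\mathbb E\,\Delta(X_{t-1},X_t).$$

When $X$ is the image of a Markov chain and $X^{j,t}$ continues independently after time $t-2^j$, this is the inequality that defines Markov 2-convexity [11, 14].

*Proof.* Freeze all sequences outside $[-N,N]$, and keep only the terms on the left with $-N\le t-2^j$ and $t\le N$. The general case follows as $N\to\infty$.

Let $\gamma(s)=X_{\lfloor s\rfloor}$. For $\ell\ge1$ the interval $(s,s+\ell]$ contains at most $2\ell$ integers. By the triangle and Cauchy-Schwarz inequalities,
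$$\Delta(\gamma(s),\gamma(s+\ell))\le2\ell\sum_{t\in(s,s+\ell]}\Delta(X_{t-1},X_t).$$
Integrating in $s$ shows that $\mathcal E(\gamma)\le2\sum_t\Delta(X_{t-1},X_t)$.

Define the nonnegative quantity
$$\Gamma(s,\ell)=4\sigma\big(\gamma(s-4\ell),\gamma(s-2\ell),\gamma(s)\big)+16\Delta\big(\gamma(s-\ell),\gamma(s-2\ell)\circ\gamma(s)\big).$$
If $s\in[t,t+1)$ and $\ell\in[2^j,2^{j+1})$, then $X$ and $X^{j,t}$ agree up to time $\lfloor s-\ell\rfloor$. Lemma 3 and equality of the laws give
$$\mathbb E\,\Delta(X_t,X_t^{j,t})\le\mathbb E\,\Gamma(s,\ell).$$
These rectangles are disjoint, and each has measure $\frac38 4^{-j}$ under $ds\,d\ell/\ell^3$. By Theorem 2,
$$\int_1^\infty\!\!\int_{\mathbb R}\Gamma\,ds\,\frac{d\ell}{\ell^3}\le32\int_2^4\Delta[\ell]\frac{d\ell}\ell+4800\,\mathcal E(\gamma)\le4823\,\mathcal E(\gamma).$$
Since $\frac83\cdot2\cdot4823<26000$, the result follows. ∎

**4.2 Graphs and Trees.** The Laakso graph $L_0$ is one edge joining two poles. The graph $L_1$ consists of an edge, then two parallel paths of length two, then another edge. The graph $L_r$ is obtained by replacing each edge of $L_1$ with a copy of $L_{r-1}$. It has $6^r$ edges, all of unit length, and its poles are at distance $4^r$.

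**Theorem 4** *A Laakso graph with $n$ vertices has $c_{JB}=\Omega(\sqrt{\log n})$. A complete binary tree with $n$ vertices has $c_{JB}=\Omega(\sqrt{\log\log n})$. The implied constants are universal.*

*Proof.* Let $f$ be an embedding with distortion $D$. We apply Theorem 3 to the image under $f$ of a random path with $N$ unit steps, held constant outside $[0,N]$. The right side is then at most $26000D^2N$. Copies $X^{j,t}$ not specified below equal $X$.

In $L_r$, take a uniformly random shortest path between the poles, so $N=4^r$. Fix $1\le i\le r$. In each time window $[b4^i,(b+1)4^i]\subseteq[0,N]$, with $b$ an integer, the path crosses a copy of $L_i$. It spends the middle half of the window on one of two parallel branches. Exchanging these branches preserves the law of the path.

For $t$ in the closed middle quarter of the window, use the exchanged path to define $X^{2i,t}$. Any route between the two positions at time $t$ passes through an end of the branches, so their distance is at least $4^i/4$. There are at least $N/4$ such times for each $i$, and each contributes at least $1/16$. Thus $rN/64\le26000D^2N$, and $D=\Omega(\sqrt r)$.

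For trees it suffices to treat depth $N=2^r$. Take a uniformly random path from the root to a leaf. For $j<r$ and $N/2\le t\le N$, define $X^{j,t}$ by reversing the left-right choice made at time $t-2^j$. The two positions at time $t$ are at distance $2^{j+1}$. Thus $2rN\le26000D^2N$, and again $D=\Omega(\sqrt r)$. ∎

Laakso graphs have uniformly bounded doubling constant [8, 10]. They are also series-parallel, so they are planar and embed in $\ell_1$ with bounded distortion [9]. Theorems 1 and 4 therefore give matching bounds.

**Corollary 1** *Among spaces with at most $n$ points, the supremum of $c_{JB}$ is $\Theta(\sqrt{\log n})$ for planar graph metrics, for subsets of $\ell_1$, and for spaces whose doubling constant is at most a fixed, sufficiently large number. For tree metrics it is $\Theta(\sqrt{\log\log n})$.*

**4.3 Grids in Normed Spaces.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$. Its Banach-Mazur distance $D^*$ to Euclidean space is the least $D$ for which some quadratic form $A$ satisfies
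$$\|v\|^2\le A(v)\le D^2\|v\|^2\qquad\text{for all }v.\tag{4.9}$$
For $\ell_1^d$ and $\ell_\infty^d$ it equals $\sqrt d$. For Hilbert space targets, the next statement is a classical discretization result (see [4, 12]).

**Theorem 5** *For every norm on $\mathbb R^d$,*
$$\lim_{N\to\infty}c_{JB}\big(\{0,\dots,N\}^d,\|\cdot\|\big)=D^*.$$

*Proof.* The sequence is nondecreasing and at most $D^*$. Let $D$ exceed its limit. We construct a form satisfying (4.9).

For each $N$, choose an admissible $\phi$ and an embedding $f$ with distortion $D$. Extend $f$ to $\mathbb R^d$ by rounding each coordinate down and clamping it to $[0,N]$. Let $Z$ be uniform on $[0,N]^d$, and let $\ell$ be independent of $Z$ with density $2/(\ell\ln N)$ on $[1,\sqrt N]$. For $v\in\mathbb Z^d$ put $P_v=f(Z+\ell v)$. For random points $P,P'$ put
$$\mathsf d(P,P')^2=\mathbb E\big[\ell^{-2}\Delta(P,P')\big].$$
By Minkowski's inequality, $\mathsf d$ obeys the triangle inequality. By linearity, $\mathsf d^2$ obeys (2.2).

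For fixed $v$, the quantity $\ell^{-2}\Delta(f(z),f(z+\ell v))$ is bounded uniformly in $N$, $z$ and $\ell\ge1$. Pass to a subsequence along which $A(v)=\lim\mathsf d(P_0,P_v)^2$ exists for all $v\in\mathbb Z^d$. Since $\ell\to\infty$ in probability and $\ell/N\to0$, rounding and clamping have no effect in the limit. So (4.9) holds on $\mathbb Z^d$. The laws of $(Z+\ell u,\ell)$ and $(Z,2\ell)$ differ from that of $(Z,\ell)$ by $o(1)$ in total variation. Hence
$$\mathsf d(P_u,P_v)^2\to A(u-v),\qquad A(2v)=4A(v).$$

Next fix $u,v\in\mathbb Z^d$ with $v\ne0$. Each step path $t\mapsto f(z+tv)$ has $O(N)$ jumps, and so has $\mathcal E=O(N)$, uniformly in $z$. Integrating Theorem 2 over the lines parallel to $v$ that meet $[-N,2N]^d$ gives
$$\int_1^\infty\!\!\int_{[-N,2N]^d}\Delta\big(f(z),f(z-\ell v)\circ f(z+\ell v)\big)\,dz\,\frac{d\ell}{\ell^3}=O(N^d).$$
For large $N$, the point $Z+\ell u$ lies in this cube, and given $\ell$ it has density at most $N^{-d}$. Therefore
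$$\mathsf d(P_u,P_{u-v}\circ P_{u+v})^2=O(1/\ln N).$$

Apply (2.2) with $x=P_{2u}$, $y=P_{2v}$ and $z=P_0$. By the last estimate, the three midpoints may be replaced in the limit by $P_{u+v}$, $P_u$ and $P_v$. We obtain
$$A(u+v)=2A(u)+2A(v)-2A(u-v)+A(u-v).$$
This is the parallelogram law. By the Jordan-von Neumann polarization argument, $A$ is the restriction of a quadratic form to $\mathbb Z^d$. Homogeneity and continuity extend (4.9) to $\mathbb R^d$. Thus $D\ge D^*$. ∎

## 5 JB Metrics and Four-Point Inequalities

Squared Hilbert space distances satisfy
$$\Delta(y,\tilde y)\le C\big[\sigma(x,y,z)+\sigma(x,\tilde y,z)\big]\tag{5.10}$$
with $C=1$, and
$$\Delta(z,\tilde z)\le C\big[\sigma(x,y,z)+\sigma(x,y,\tilde z)\big]\tag{5.11}$$
with $C=4$. The first underlies the Euclidean lower bound for planar graphs [15], and the second underlies the bound for trees [13, 14]. Neither could have replaced Theorem 2.

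**Theorem 6** *For every $C>0$, each of (5.10) and (5.11) is violated by some admissible function of Legendre type with an open domain in $\mathbb R^3$.*

*Proof.* We work on the prism
$$K=\{x\in\mathbb R^3:x_1,x_2\ge0,\ x_1+x_2\le1,\ |x_3|\le1\}.$$
Call a triple *special* if it has the form $x=(1,0,s_1)$, $y=(0,0,s_2)$, $z=(0,1,s_3)$. We prescribe $\sigma$ on special triples, and then enforce the triangle inequality by adding a function that does not change $\sigma$ on them.

Fix $\kappa>0$. Choose a polynomial $W\ge0$ on $\mathbb R^2$ that vanishes at $(1,0)$, $(\frac12,0)$ and $(\frac12,\frac12)$, and has
$$W(0,0)=\tfrac14(1+\kappa),\qquad W(0,\tfrac12)=1,\qquad W(0,1)=1+1/\kappa .$$
The square of a quadratic interpolant will do. With $\chi_c(x)=(1+c)^{x_1}(1-c)^{x_2}$, set
$$\phi_0(x)=\int_{-1/2}^{1/2}\chi_c(x)^2dc,\qquad\phi_1(x)=2\|x\|_2^2+\sum_{j=1}^3e^{2x_j},\qquad\phi_2(x)=W(x_1,x_2)x_3^2 .$$
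On a special triple, $\phi_0$ has $\sigma=0$ because $\chi_c(x)-2\chi_c(y)+\chi_c(z)=0$. Direct substitution shows that $\phi_2$ has
$$4\sigma=\big(\sqrt\kappa\,s_2-s_3/\sqrt\kappa\big)^2.\tag{5.12}$$
We claim that for each $\epsilon>0$, the function $\phi=R\phi_0+\epsilon\phi_1+\phi_2$ is strictly convex and admissible on $K$ once $R$ is large.

*Step 1: a compact set of tests.* For $x,y,z\in K$ and $\lambda\in[0,1]$, let
$$\Lambda(F)=\lambda F(x)+(1-\lambda)F(z)-F(y).$$
Let $Q_\phi(\Lambda)$ be the result of applying $\Lambda$ to $\phi(u\circ u')$ in each of the two variables. Then
$$\tfrac12Q_\phi(\Lambda)=\lambda\Delta(x,y)+(1-\lambda)\Delta(y,z)-\lambda(1-\lambda)\Delta(x,z).$$
It suffices to prove $Q_\phi(\Lambda)>0$ for all $\Lambda\ne0$. Indeed, $\lambda=1$ then gives strict convexity, and $0<\lambda<1$ gives (2.1).

Write $x=y+r_1e_1$ and $z=y+r_2e_2$, with unit vectors $e_i$ and $r_i\ge0$. Taylor's formula gives
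$$\Lambda(F)=\partial_vF(y)+\sum_{i=1}^2\theta_i\int_0^1(1-\tau)\,\partial_{e_i}^2F(y+\tau r_ie_i)\,d\tau,\tag{5.13}$$
where $v=\lambda r_1e_1+(1-\lambda)r_2e_2$, $\theta_1=\lambda r_1^2$ and $\theta_2=(1-\lambda)r_2^2$. Rescale $\Lambda$ so that $\|v\|_2+\theta_1+\theta_2=1$.

Let $\mathcal L$ be the closure of the resulting set of parameters $(y,v,\theta_i,r_i,e_i)$. It is compact. Formula (5.13) defines a functional $\Lambda$ at each of its points, and $Q_\phi$ is continuous on it. On $\mathcal L$,
$$Q_{\phi_0}(\Lambda)=\int_{-1/2}^{1/2}\Lambda(\chi_c)^2dc\ge0,\qquad Q_{\phi_1}(\Lambda)=\|v\|_2^2+\sum_j\Lambda(e^{x_j})^2>0 .$$
The second inequality is strict because, when $v=0$, formula (5.13) gives $\Lambda(\sum_je^{x_j})>0$.

*Step 2: if $Q_{\phi_0}(\Lambda)=0$, then $Q_{\phi_2}(\Lambda)\ge0$.* Split the indices with $\theta_i>0$ into $J_0$, where $r_i=0$, and $J_1$, where $r_i>0$. Then
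$$\Lambda(F)=\partial_bF(y)+\sum_{J_0}\frac{\theta_i}2\partial_{e_i}^2F(y)+\sum_{J_1}\frac{\theta_i}{r_i^2}\big(F(y+r_ie_i)-F(y)\big),$$
where $b=v-\sum_{J_1}\theta_ie_i/r_i$. If $J_1=\{1,2\}$ then $b=0$, since this relation holds before taking the closure and passes to limits with $r_1,r_2>0$.

Let $\alpha_i,\beta_i$ be the first two coordinates of $r_ie_i$, and let $\xi_c=(\ln(1+c),\ln(1-c),0)$. By analyticity, $\Lambda(\chi_c)=0$ for all $|c|<1$. Dividing by $\chi_c(y)$ gives
$$\langle b,\xi_c\rangle+\sum_{J_0}\frac{\theta_i}2\langle e_i,\xi_c\rangle^2+\sum_{J_1}\frac{\theta_i}{r_i^2}\big((1+c)^{\alpha_i}(1-c)^{\beta_i}-1\big)=0.\tag{5.14}$$
As $c\to1$, the first term is $O(|\ln(1-c)|)$ and the others are bounded below. So each term is $O(|\ln(1-c)|)$. This forces $(e_i)_2=0$ on $J_0$ and $\beta_i\ge0$ on $J_1$. Both sums are then bounded, so $b_2=0$. Letting $c\to-1$ gives the same conclusions for the first coordinate.

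Only the last sum in (5.14) now remains. We have $\alpha_i,\beta_i\ge0$, and $\alpha_i+\beta_i\le1$ because $y$ and $y+r_ie_i$ lie in $K$. The second derivative of the $i$th bracket at $c=0$ is $(\alpha_i-\beta_i)^2-(\alpha_i+\beta_i)\le0$. Each of these must vanish, so
$$(\alpha_i,\beta_i)\in\{(0,0),(1,0),(0,1)\}.$$
The first derivative gives $\sum_{J_1}\theta_ir_i^{-2}(\alpha_i-\beta_i)=0$, which leaves two cases.

(i) Every pair is $(0,0)$. Then $\Lambda$ involves only the vertical line through $y$, and $Q_{\phi_2}(\Lambda)=\frac12W(y_1,y_2)\Lambda(x_3)^2\ge0$.

(ii) The pairs $(1,0)$ and $(0,1)$ both occur, with equal weights. Then $\Lambda$ is a multiple of $F(x)-2F(y)+F(z)$ for a special triple. Hence $Q_{\phi_2}(\Lambda)$ is a positive multiple of (5.12), and is nonnegative.

*Step 3: conclusion.* By Steps 1 and 2, $Q_{\phi_0}$ is positive on the compact subset of $\mathcal L$ where $\epsilon Q_{\phi_1}+Q_{\phi_2}\le0$. So $Q_\phi>0$ on $\mathcal L$ for large $R$, which proves the claim.

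For (5.10), use the special triples with $(s_1,s_2,s_3)=(0,\pm1,0)$. Both have $\sigma=\kappa/4+O(\epsilon)$, independently of $R$, while $\Delta(y,\tilde y)\ge W(0,0)>1/4$. Take $\kappa$ and $\epsilon$ small.

For (5.11), use $(0,0,\pm1)$. Now $\sigma=1/(4\kappa)+O(\epsilon)$, while $\Delta(z,\tilde z)\ge W(0,1)>1$. Take $\kappa$ large and $\epsilon$ small.

The violations are strict, so they persist when the four points move slightly into the interior of $K$. They also persist when we then add a small multiple of the logarithmic barrier of $K$, which makes $\phi$ of Legendre type. Admissibility is preserved because $-\log$ is admissible [1, Lemma 3] and (2.1) is linear in $\phi$. ∎

## 6 Conclusion

Dropping the CPD condition of [1] yields JB metrics that violate the basic Euclidean four-point inequalities by arbitrarily large factors. Along paths, however, the triangle inequality forces Euclidean behavior at most scales. As a result, the quadratic function is optimal up to a constant, in the worst case, for trees, planar graphs, doubling spaces and subsets of $\ell_1$. It is exactly optimal in the limit for grids in a fixed normed space.

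We have not optimized the constants, so Theorem 4 is an asymptotic statement. For arbitrary $n$-point metrics, the worst-case value of $c_{JB}$ lies between our $\Omega(\sqrt{\log n})$ and Bourgain's $O(\log n)$ [2], and we do not know its order.
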